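# The exact noise threshold for banded square exponential covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting a square exponential (SE) covariance matrix down to a band makes Gaussian process training cheap, but the result can be indefinite unless the noise compensates. Existing guarantees bound the discarded part of the matrix and are only sufficient. We give a necessary and sufficient condition. When the band spans sufficiently many length-scales, the equispaced grid is exactly the worst separated design, so the required noise is read off one trigonometric polynomial. This holds up to a logarithmic distance from an explicit bandwidth beyond which no noise is needed. We also give fully explicit conditions for moderate bandwidths, and determine the larger threshold at which prediction becomes valid.

## 1. Introduction

### 1.1 Gaussian processes with a banded covariance

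Consider Gaussian process (GP) regression at inputs $x_1<\dots<x_n$ with gaps at least $\delta$, noise variance $\sigma_{\mathrm n}^2$ and Gram matrix $K_{ij}=\sigma^2e^{-(x_i-x_j)^2/2\ell^2}$. Let $L_k(K)$ be $K$ with the entries $|i-j|>k$ set to zero. Ehrhardt and Tobar [1] train the GP with the covariance $L_k(K)+\sigma_{\mathrm n}^2I$. This lowers the cost from $O(n^3)$ to $O(nk^2)$, provided that the matrix is positive definite. Write
$$h=\delta/\ell,\qquad \eta=\sigma_{\mathrm n}^2/\sigma^2 .$$
Their main result [1, Thm. 3.2] guarantees definiteness when every discarded entry is at most $\frac34\sigma_{\mathrm n}^2h^2e^{-3h^2/2}$. For $3\eta h^2<2$ it leads to the choice
$$k=\Big\lceil\sqrt{\tfrac32+\tfrac{2}{h^2}\log\tfrac{2}{3\eta h^2}}\Big\rceil. \tag{1}$$

### 1.2 From a sufficient condition to the exact one

Define
$$p_k(\xi)=1+2\sum_{r=1}^ke^{-h^2r^2/2}\cos r\xi,\qquad \lambda_k=-\min_\xi p_k(\xi),\qquad \nu_k=2\sum_{r>k}e^{-h^2r^2/2}.$$
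Our main result, Thm. 3.7, provides an absolute constant $R_0$ such that, whenever
$$h\le1,\qquad \frac{R_0}{h}\le k+1\le\frac{\pi}{h^2}-\log\frac1h-4, \tag{2}$$
we have
$$L_k(K)+\sigma_{\mathrm n}^2I\succ0\ \text{ for all $n$ and all $\delta$-separated inputs}\quad\Longleftrightarrow\quad \eta\ge\lambda_k .$$
For fixed hyperparameters and all small $\delta$, this identifies the optimal bandwidth exactly. It is asymptotically $1/\sqrt2$ times (1), which halves $nk^2$.

We do not compute $R_0$, and our proof would give a very large value. We therefore begin with Thm. 3.2, which has no unspecified constants and contains [1, Thm. 3.2]. It also shows that no noise is needed once $k+1\ge\pi/h^2$. Finally, Thm. 3.9 shows that the exact threshold for a valid predictive distribution is $\nu_k$.

## 2. Admissible bandwidths

### 2.1 Normalisation and notation

We rescale so that $\delta=\sigma=1$. Then $K_{ij}=g(x_i-x_j)$ with $g(t)=e^{-h^2t^2/2}$, and the noise variance is $\eta\ge0$. Throughout, $k\ge1$, $m=k+1$ and $E=K-L_k(K)$.

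**Definition 2.1 (Admissible bandwidth).** A *design* is a finite sequence with $x_{i+1}-x_i\ge1$. The bandwidth $k$ is *admissible* if $L_k(K)+\eta I\succ0$ for every design.

By a *kernel* we mean an even real Lipschitz function $\phi$ such that $\phi$ and $\hat\phi(\omega)=\int\phi(t)e^{-\mathrm i\omega t}dt$ both decay at least quadratically. It need not be positive definite. Put $[\phi]=(\phi(x_i-x_j))_{ij}$, and $\hat v(\omega)=\sum_jv_je^{-\mathrm i\omega x_j}$ for $v\in\mathbb R^n$. Fourier inversion and Poisson summation give
$$v^\top[\phi]v=\frac1{2\pi}\int\hat\phi\,|\hat v|^2,\qquad \phi^\sharp(\xi):=\sum_{r\in\mathbb Z}\phi(r)e^{-\mathrm ir\xi}=\sum_{l\in\mathbb Z}\hat\phi(\xi+2\pi l). \tag{3}$$
For the SE kernel, $\hat g(\omega)=\sqrt{2\pi}\,h^{-1}e^{-\omega^2/2h^2}$.

**Remark 2.2.** Admissibility always requires $\eta\ge\lambda_k$. Indeed, on the grid $x_j=j$, the Rayleigh quotient of $L_k(K)$ at $(e^{\mathrm ij\xi})_{j\le n}$ tends to $p_k(\xi)$ as $n\to\infty$.

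### 2.2 Related results

The proof in [1] bounds the row sums of $E$. Kassi, Stankewitz and Szabó [2] have since obtained contraction rates for distance-based truncation with random inputs in any dimension. Their criterion for a well-defined posterior is $\|E\|<\eta$. In our setting the supremum of $\|E\|$ over designs is $\nu_k$ (see the proof of Thm. 3.9), so no such criterion can reach below $\nu_k$. The true threshold $\lambda_k$ is smaller by a factor tending to $\sqrt2$ under dense sampling. Tapering [3] avoids indefiniteness altogether, but alters the entries inside the band.

Without a cut-off, it is classical to bound eigenvalues by minorising $\hat g$ [4, Ch. 12]. We use the version due to Ingham [5], which is applied to kernel matrices in [6]. For the full matrix $K$, extremality of the grid follows from the Gaussian minorant of Carneiro, Littmann and Vaaler [7, Thm. 2]. That argument does not cover $L_k(K)$, whose entries depend on both $i-j$ and $x_i-x_j$. We combine Fourier minorants with a random partition of the design. Representing an exponential kernel by random partitions is a known idea; see for instance [8].

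## 3. Theoretical results

### 3.1 Explicit conditions for positive definiteness

Norm bounds on $E$ ignore the fact that $E$ is largest at low frequencies, where $K$ dominates it. The first inequality below lets us use this.

**Lemma 3.1 (Two inequalities for separated inputs).** Let $a>0$, $B=\frac{\sinh a-a/2}{\cosh a-1}$ and $Q=\frac1{2\pi}\int_{-a}^a|\hat v|^2$. For every design,
$$v^\top[e^{-a|\cdot|}]v\le B\,(\|v\|^2+Q),\qquad K\succeq\tfrac{\pi^2}{8}\,\hat g(\pi)\,I .$$

*Proof.* Let $\Delta(t)=(1-|t|)_+$ and $q=ae^{-a|\cdot|}*\Delta-\Delta$. Since $0\le\hat\Delta\le1$, we have $\hat q=\frac{a^2-\omega^2}{a^2+\omega^2}\hat\Delta\le\mathbf 1_{[-a,a]}$. Integration gives $q(0)=1-\frac2a(1-e^{-a})$, and $q(t)=\frac2a(\cosh a-1)e^{-a|t|}$ for $|t|\ge1$. Hence
$$\tfrac2a(\cosh a-1)\,v^\top[e^{-a|\cdot|}]v-\big(\tfrac2a\sinh a-1\big)\|v\|^2=v^\top[q]v\le Q .$$
The first claim follows because $a/2\le\sinh a-a/2$.

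For the second we follow [5]. Let $\psi(t)=\cos(\pi t)\mathbf 1_{|t|\le1/2}$ and $f=\sum_jv_j\psi(\cdot-x_j)$. Then $\|f\|_2^2=\|v\|^2/2$ and $\|f'\|_2=\pi\|f\|_2$. Using $1+y\le e^y$ and $|\hat\psi|\le2/\pi$,
$$\frac{\|v\|^2}2=\frac1{2\pi}\int\Big(1+\frac{\pi^2-\omega^2}{2h^2}\Big)|\hat\psi\hat v|^2\le\frac{4\,v^\top Kv}{\pi^2\hat g(\pi)}.\qquad\square$$

**Theorem 3.2 (Explicit conditions).** Consider a design with $K_{ij}\le\gamma:=e^{-R^2/2}$ for all $|i-j|>k$, where $R>0$. (The value $R=mh$ is always allowed.) Put $a=Rh$ and $\rho=e^{-a}$, and take $B$ from Lemma 3.1. Each of the following implies $L_k(K)+\eta I\succ0$:

- (a) $\eta\ge2\gamma/(1-\rho)$;
- (b) $a\ge\pi$, with any $\eta\ge0$;
- (c) $R\ge2$ and $\eta\ge2\alpha_1$, where $\alpha_1=\gamma\sqrt{\big(1+\frac9{16R^2}\big)\frac B{1-\rho^2}}$.

*Proof.* Put $D=R/h$. For $j-i\ge m$ we have $x_j-x_i\ge D+(j-i-m)$. Moreover,
$$g(D+s)=\gamma e^{-as}g(s). \tag{4}$$

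(a) By (4), every row sum of $E$ is strictly below $2\gamma/(1-\rho)$. Hence so is $\|E\|$, while $K\succeq0$.

(b) Here $\gamma\le e^{-\pi^2/2h^2}$ and $\|E\|<2.1\gamma$. If $h\le1.4$, Lemma 3.1 gives $K\succeq2.2\gamma I$. If $h>1.4$, then $2\sum_{r\ge1}g(r)<0.8$, so $L_k(K)$ is strictly diagonally dominant.

(c) By (b), we may assume $a<\pi$. Let $Z\sim\mathcal N(0,h^2)$, so that $g(s)=\mathbb Ee^{\mathrm iZs}$. Set $w_j=v_je^{-\mathrm iZx_j}$ and $F(t)=\sum_{x_j\le t}e^{-a(t-x_j)}w_j$. By (4) and Cauchy–Schwarz,
$$v^\top Ev=2\gamma\,\mathbb E\Big[e^{-\mathrm iZD}\sum_{l\le n-m}e^{-a(x_{l+m}-x_l-D)}\,\bar w_{l+m}F(x_l)\Big]\le2\gamma\|v\|\Big(\mathbb E\sum_l|F(x_l)|^2\Big)^{1/2}.$$
On $[x_l,x_l+1)$ we have $F(t)=F(x_l)e^{-a(t-x_l)}$. Therefore
$$(1-\rho^2)\,\mathbb E\sum_l|F(x_l)|^2\le2a\,\mathbb E\|F\|_2^2=\frac1{2\pi}\int\mathbb E\Big[\frac{2a}{a^2+(\omega-Z)^2}\Big]|\hat v(\omega)|^2d\omega. \tag{5}$$
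For real $y,z$ and $X=1+y^2-z^2$,
$$\frac12\sum_\pm\frac1{1+(y\pm z)^2}=\frac{X+2z^2}{X^2+4z^2}\le\frac{1+9z^2/16}{1+y^2},$$
because clearing denominators leaves $z^2[(3X/4-2)^2+z^2/4]\ge0$. Take $y=\omega/a$ and $z=Z/a$, and use the symmetry of $Z$. This bounds (5) by $(1+\frac9{16R^2})\,v^\top[e^{-a|\cdot|}]v$. Lemma 3.1 now yields
$$v^\top Ev\le2\alpha_1\|v\|\sqrt{\|v\|^2+Q}\le2\alpha_1\|v\|^2+\alpha_1Q .$$
Since $B\le\frac{1+\rho}{1-\rho}$ and $\frac a{1-\rho}\le1+a$, we have $\alpha_1\le1.07(1+\pi)\gamma/a<\sqrt{2\pi}R\gamma/a=\hat g(a)$. By (3), $\alpha_1Q<v^\top Kv$ for $v\ne0$, which proves the claim. $\square$

Part (a) already contains [1, Thm. 3.2]. Indeed, for $R=h\min_i(x_{i+m}-x_i)$ the largest discarded entry is $\gamma$, and $a\ge2h^2$. So $\frac{1-\rho}2\ge e^{-h^2}\sinh h^2>\frac34h^2e^{-3h^2/2}$.

### 3.2 The grid is the worst design

In this subsection we assume (2), with $R_0$ as large as needed, and put
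$$R=mh,\qquad a=mh^2\in(0,\pi),\qquad \rho=e^{-a},\qquad \gamma=e^{-R^2/2},\qquad \alpha=\frac{\gamma}{|1-\rho e^{\mathrm ia}|}.$$
The constants $c,C>0$ and all implied constants are absolute. The symbol $o(1)$ refers to $R\to\infty$, uniformly in $a$. Directly from the definitions,
$$\frac1m=\frac a{R^2},\qquad\alpha\asymp\frac\gamma a,\qquad\hat g(a)\asymp R\alpha,\qquad\hat g(a+s/m)=\hat g(a)e^{-s-s^2/2R^2}. \tag{6}$$

The plan is to replace $K$ by a much smaller matrix $\alpha[\phi]\preceq K$ that still suffices on the grid. We then cut an arbitrary design at random and treat each block as a grid. The energy gained at the ends of the blocks pays for the irregular spacing.

Let $\Theta(\xi)=2\sum_{r\ge m}g(r)\cos r\xi$, so that $p_k=g^\sharp-\Theta$. Define
$$N(z)=\frac{|1-\rho e^{\mathrm ia}|}{1-\rho z},\qquad\tau_*(\xi)=\big|1-e^{\mathrm im\xi}N(e^{\mathrm i\xi})\big|^2,\qquad A=\frac{\cosh a-\cos a}{\sinh a}\asymp a,$$
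$$S(\xi)=|N(e^{\mathrm i\xi})|^2-1=\frac{\cos\xi-\cos a}{\cosh a-\cos\xi}=-1+A\sum_{r\in\mathbb Z}\rho^{|r|}e^{\mathrm ir\xi}.$$
The function $S$ decreases on $[0,\pi]$ and vanishes at $a$. The series shows that $|S^{(j)}|\lesssim a^{-j}$ for $j\le6$. The maximum of $S$ is $b=\sin^2(a/2)/\sinh^2(a/2)<1$, so $|N|\le\sqrt2$ on the closed unit disc.

**Lemma 3.3 (The threshold on the grid).** We have
$$\Theta/\alpha=2+S-\tau_*+O(R^{-2}),\qquad\Theta+m^{-2}\Theta''=O(\alpha R^{-2}),\qquad\lambda_k=2\alpha\big(1+O(R^{-2}\log R)\big).$$

*Proof.* By (4) with $D=m$, $|g(m+j)-\gamma\rho^j|\le\gamma\rho^jh^2j^2/2$. These errors sum to $O(\gamma h^2a^{-3})=O(\alpha R^{-2})$, so
$$\Theta(\xi)=2\alpha\operatorname{Re}\big[e^{\mathrm im\xi}N(e^{\mathrm i\xi})\big]+O(\alpha R^{-2}). \tag{7}$$
This is the first claim. The second follows from $|\Theta+m^{-2}\Theta''|\le2\gamma\sum_{j\ge0}\rho^j(2j/m+j^2/m^2)$.

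For $|\xi|\le a$, (6) and (7) give $p_k\ge\hat g(a)-O(\alpha)>0$. For $a\le|\xi|\le\pi$ we have $|N|\le1$, so $p_k\ge-2\alpha-O(\alpha R^{-2})$. This bounds $\lambda_k$ from above.

For the lower bound, consider $\xi=a+s/m$ with $3\log R\le s\le3\log R+2\pi$. These points lie in $[0,\pi]$. Indeed, if $a\le3$ then $m(\pi-a)\gtrsim R^2$. If $a>3$, then (2) and $R\le\pi/h$ give
$$m(\pi-a)=a(\pi/h^2-m)\ge3\log(1/h)+12\ge3\log R+2\pi.$$
At these points $g^\sharp(\xi)\lesssim\hat g(\xi)\lesssim\alpha R^{-2}$. Also $N(e^{\mathrm i\xi})=N(e^{\mathrm ia})+O(R^{-2}\log R)$, since $|N'|\lesssim1/a$. Choose $s$ such that $e^{\mathrm im\xi}N(e^{\mathrm ia})=1$ and apply (7). $\square$

We measure how far a kernel is from an exponential by the seminorms
$$d_r(\phi)=\operatorname*{ess\,sup}_{t\ge r}|\phi(t)+\phi'(t)/a|,\qquad r=1,2,\dots$$
Integrating $(e^{at}\phi)'$ gives
$$|\phi(r+u)-e^{-au}\phi(r)|\le d_r(\phi)\,(1-e^{-au}),\qquad u\ge0. \tag{8}$$
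It is essential that the constant in the next lemma is below $1/2$.

**Lemma 3.4 (A nearly exponential kernel).** There is a kernel $\phi_0$ with $\hat\phi_0\le C$ on $[-a,a]$, $\hat\phi_0\le0$ elsewhere, $\phi_0^\sharp\ge S$, and $\sum_{r\ge1}d_r(\phi_0)\le0.49$.

*Proof.* **Case $a\le2$.** Let $H(t)=\sin(a(1-|t|)_+)/\sin a$ and $\phi_0=-H+A\sum_r\rho^{|r|}H(\cdot-r)$. Then $\phi_0^\sharp=S$, and
$$\hat\phi_0(\omega)=S(\omega)\hat H(\omega)=\frac{2a}{\sin a}\cdot\frac{(\cos\omega-\cos a)^2}{(\cosh a-\cos\omega)(a^2-\omega^2)} .$$
This has the required sign, and $|\hat\phi_0|\le\|H\|_1\le C$.

For $t\in[r,r+1]$ with $r\ge1$, put $z=a(t-r-\frac12)$, $U=\frac{\cosh(a/2)}{\cos(a/2)}$ and $V=\frac{\sinh(a/2)}{\sin(a/2)}$. Then $\phi_0=A\rho^{r+1/2}(U\cos z-V\sin z)$, so
$$\phi_0+\phi_0'/a=A\rho^{r+1/2}\big[(U-V)\cos z-(U+V)\sin z\big].$$
Since $\frac13<V/U<1$, we have $\frac{U+V}{U-V}>2>\tan(a/2)$. The modulus is therefore largest at $z=-a/2$. Evaluating there gives $d_r(\phi_0)=A\rho^r(e^{-a}+\sin a-\cos a)/\sin a$, and
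$$\sum_rd_r(\phi_0)=\frac{(\cosh a-\cos a)(e^{-a}+\sin a-\cos a)}{(e^a-1)\sinh a\,\sin a}.$$
For $a\le2$, Taylor series give
$$\cosh a-\cos a\le a^2\big(1+\tfrac{a^4}{350}\big),\qquad e^{-a}+\sin a-\cos a\le a^2\big(1-\tfrac a3+\tfrac{a^4}{360}\big),$$
$$\sinh a\,\sin a\ge a^2\big(1-\tfrac{a^4}{90}\big),\qquad e^a-1\ge ae^{a/2}.$$
The sum is thus at most $W_1(a)W_2(a)$, where
$$W_1=a\big(1-\tfrac a3\big)e^{-a/2},\qquad W_2=\frac{(1+a^4/350)\big(1+a^4/(360-120a)\big)}{1-a^4/90}.$$
Here $W_2$ increases, while $W_1$ increases on $[0,1]$ and decreases on $[1,2]$. For $a\le1.6$ the product is at most $W_1(1)W_2(1.6)<0.405\cdot1.15<0.49$. For $1.6\le a\le2$ it is at most $W_1(1.6)W_2(2)<0.336\cdot1.45<0.49$.

**Case $2<a<\pi$.** Let $\hat\phi_0(\omega)=b(1-\omega^2/a^2)_+$. As $(1-\cos\xi)/\xi^2$ decreases on $(0,\pi]$, we have $\cos\xi-\cos a\le(1-\cos a)(1-\xi^2/a^2)$ for $|\xi|\le a$. This gives $\phi_0^\sharp\ge S$.

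With $y=at$, inversion gives $\phi_0=\frac{2ab}\pi(\sin y-y\cos y)/y^3$. Hence
$$\phi_0+\phi_0'/a=\frac{2ab}{\pi y^2}\Big[\Big(1+\frac1y-\frac3{y^2}\Big)\sin y-\Big(1-\frac3y\Big)\cos y\Big].$$
The squares of the two coefficients in the bracket sum to $2-4y^{-1}+4y^{-2}-6y^{-3}+9y^{-4}$, which is at most $2$ for $y\ge2$. So $d_r(\phi_0)\le2\sqrt2\,b/(\pi ar^2)$. Since $b\le(\sin1/\sinh1)^2<0.52$, the sum is at most $\sqrt2\,\pi b/(3a)<0.39$. $\square$

This kernel is accurate only to leading order. To obtain the exact threshold, we modify it so that nothing is lost where $p_k$ is smallest.

**Lemma 3.5 (The comparison kernel).** There is a kernel $\phi$ with $\alpha\hat\phi\le\hat g$ such that $\tau=\phi^\sharp+(\lambda_k-\Theta)/\alpha$ is smooth and
$$\tau\ge0,\qquad\tau\ge\tau_*-CR^{-1/2},\qquad\tau+m^{-2}\tau''\ge\tfrac12. \tag{9}$$
Moreover, the numbers $e_r=d_r(\phi)+\mathbf 1_{r\ge m}\,d_r(g)/\alpha$ satisfy
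$$\sum_{r\ge1}e_r\le0.49+o(1),\qquad\sum_{r>m/R}e_r(1+r/m)^4=o(1). \tag{10}$$

*Proof.* Put $\epsilon=R^{-1/2}$ and $\mu=R^{-1/3}$. We construct $\phi=\phi_1+\phi_2$.

**Step 1: flattening $\hat\phi_0$ near $\pm a$.** Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\beta(\omega)=\chi\big(\frac{|\omega|-a}{\epsilon a}\big)$. If $a\le2$, replace $\beta$ by its $2\pi$-periodisation. Define $\hat\phi_1=(1-\beta)\hat\phi_0$.

In both cases $\phi_1^\sharp$ is smooth. On $[-\pi,\pi]$ it equals $(1-\beta)\phi_0^\sharp$, and $\beta\phi_0^\sharp=O(\epsilon)$ there. Consequently
$$\phi_1^\sharp\ge S-C\epsilon,\qquad|(\phi_1^\sharp)''|\lesssim(\epsilon a)^{-2}=o(m^2). \tag{11}$$
We claim that
$$\sum_rd_r(\phi_0-\phi_1)\lesssim\epsilon,\qquad d_r(\phi_1)\lesssim a(1+\epsilon ar)^{-6}. \tag{12}$$

Suppose first that $a\le2$. Then $\phi_0-\phi_1=\sum_rc_rH(\cdot-r)$, where $c_r$ are the Fourier coefficients of $\beta S$. The functions $\beta S$ and $a^{-1}(e^{\mathrm i\xi}-1)\beta S$ are supported on a set of measure $O(\epsilon a)$ per period. Their $j$-th derivatives are $O(\epsilon(\epsilon a)^{-j})$ for $0\le j\le6$. Integration by parts gives
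$$|c_r|+|c_{r+1}-c_r|/a\lesssim\epsilon^2a(1+\epsilon a|r|)^{-6}.$$
On $[r,r+1]$ we have $\phi_0-\phi_1=c_r\cos a(t-r)+\frac{c_{r+1}-c_r\cos a}{\sin a}\sin a(t-r)$, so the same bound holds for $d_r(\phi_0-\phi_1)$. Together with $d_r(\phi_0)\lesssim ae^{-ar}$, this proves (12).

Now let $a>2$. The function $(1+\mathrm i\omega/a)\beta\hat\phi_0$ has $L^1$ norm $O(\epsilon^2)$, and its second derivative is a measure of mass $O(1)$. Thus $d_r(\phi_0-\phi_1)\lesssim\min(\epsilon^2,r^{-2})$. The function $(1+\mathrm i\omega/a)\hat\phi_1$ is smooth, bounded and supported in $[-\pi,\pi]$, with sixth derivative $O(\epsilon^{-6})$. Again (12) follows.

Since $m/R=R/a$, (12) implies
$$\sum_{r>m/R}d_r(\phi_1)(1+r/m)^4\lesssim R^3\int_{R/2}^\infty y^{-6}(1+y/R^2)^4\,dy\lesssim R^{-2}. \tag{13}$$

**Step 2: keeping the tail of $\hat g$.** Fix a smooth nondecreasing $\zeta$ on $[0,\infty)$ with $\zeta(y)\le y$, with equality on $[0,1]$, and constant on $[2,\infty)$. Define $\hat\phi_2=\mu\,\zeta(\hat g/(\alpha\mu))$.

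Then $\alpha\hat\phi\le\hat g$. Outside $[-a,a]$ this holds because $\hat\phi_1\le0$. Inside, it holds because $\hat\phi\le C$ and $\hat g\gtrsim R\alpha$.

By (6), $\hat g(\omega_0)=2\alpha\mu$ for some $\omega_0\in(a,2a)$. The function $\hat\phi_2$ is constant on $[-\omega_0,\omega_0]$. At $|\omega|=\omega_0+s/m$ with $s\ge0$ it equals $\mu\,\zeta(2e^{-s\omega_0/a-s^2/2R^2})$, so its $j$-th derivative there is $O(\mu m^je^{-s/2})$ for $0\le j\le6$. In particular, $(\phi_2^\sharp)''=o(m^2)$.

For $\Phi=(1+\mathrm i\omega/a)\hat\phi_2$ we obtain $\|\Phi\|_1\lesssim\mu a$, $\|\Phi'\|_1\lesssim\mu$ and $\|\Phi^{(6)}\|_1\lesssim\mu m^5$. Hence $d_r(\phi_2)\lesssim\mu\min(a,r^{-1},m^5r^{-6})$, and
$$\sum_rd_r(\phi_2)(1+r/m)^4\lesssim\mu\log(am)=2\mu\log R=o(1). \tag{14}$$

At $t=m+s$ with $s\ge0$, we have $|g+g'/a|=g(t)s/m\le\gamma R^{-2}e^{-as/2}$. So $\sum_{r\ge m}d_r(g)(1+r/m)^4\lesssim\alpha R^{-2}$. With Lemma 3.4 and (12)–(14), this proves (10).

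**Step 3: the symbol.** By Lemma 3.3,
$$\tau=\tau_*+(\phi_1^\sharp-S)+\phi_2^\sharp+O(R^{-2}\log R). \tag{15}$$
The second inequality in (9) follows from (11) and $\phi_2^\sharp\ge0$. For the third, Lemma 3.3 and the bounds on second derivatives give
$$\tau+m^{-2}\tau''=2+\phi^\sharp+o(1)\ge2+S-o(1)\ge1-o(1).$$

It remains to prove $\tau(\xi)\ge0$ for $|\xi|\le\pi$. There are three cases.

- Suppose $\hat g(\xi)\ge\alpha\mu$. Then $\phi_2^\sharp(\xi)\ge\mu$, and (15) gives $\tau(\xi)\ge\mu-C\epsilon>0$.
- Suppose $\hat g(\xi)<\alpha\mu$ and $\phi_1^\sharp(\xi)=0$. As $|\xi+2\pi l|\ge|\xi|$ for all $l$, we have $\alpha\phi_2^\sharp(\xi)=g^\sharp(\xi)$. Hence $\alpha\tau(\xi)=p_k(\xi)+\lambda_k\ge0$, with no error term.
- Suppose $\hat g(\xi)<\alpha\mu$ and $\phi_1^\sharp(\xi)\ne0$. The first condition gives $|\xi|>a$, so the second forces $a\le2$ and $|\xi|>(1+\epsilon)a$. Then $S(\xi)\le-c\epsilon$ and $\phi_1^\sharp(\xi)\ge S(\xi)$. Also $\tau_*\ge(1-|N|)^2\ge S^2/4\gtrsim1/R$ at $\xi$, which dominates the error in (15). $\square$

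The symbol $\tau$ may vanish, so its Toeplitz form need not control $\|w\|^2$ uniformly in the length of $w$. It does control the coordinates near either end.

**Lemma 3.6 (Energy at the ends of a block).** Let $\tau$ be as in Lemma 3.5. For a real vector $w=(w_0,\dots,w_l)$ put $\mathcal T(w)=\frac1{2\pi}\int_{-\pi}^\pi\tau(\xi)\,|\sum_jw_je^{\mathrm ij\xi}|^2d\xi$. Then, for every $l$,
$$\sum_{j<r}w_j^2\le\Gamma_r\,\mathcal T(w),\qquad\Gamma_r=\begin{cases}1+o(1)&\text{if }r\le m/R,\\ C(1+r/m)^4&\text{if }r>m/R,\end{cases}$$
where $o(1)$ is uniform in $r$. The same bound holds for the last $r$ coordinates.

*Proof.* Let $J$ be a closed interval of length $1/m$, and let $\xi_0$ minimise $\tau$ on $J$. For $\xi_0+s\in J$ we have $s\,\tau'(\xi_0)\ge0$ and $|ms|\le1$. Variation of constants and (9) give
$$\tau(\xi_0+s)\ge\tau(\xi_0)\cos ms+\tau'(\xi_0)\frac{\sin ms}m+\frac{1-\cos ms}2\ge\frac{m^2s^2}5 .$$
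So $\int_J\tau^{-1/4}\lesssim1/m$, and $\log\tau$ is integrable.

For $0<y<1$, let $P_y*$ denote averaging against the Poisson kernel. That kernel is even, decreases on $[0,\pi]$ and is at most $2/(1-y)$. Summing over intervals of length $1/m$ gives
$$P_y*\tau^{-1/4}\lesssim1+\frac1{m(1-y)}. \tag{16}$$

Since $\tau$ is bounded and $\log\tau$ is integrable, there is a bounded outer function $G$ on the disc with $|G|^2=\tau$ a.e. on the circle and $\log|G(ye^{\mathrm i\xi})|^2=(P_y*\log\tau)(\xi)$ [9, Thm. 17.16]. The quadratic means of $G(z)\sum_jw_jz^j$ increase with the radius. Therefore
$$\mathcal T(w)\ge\exp\Big(\min_\xi P_y*\log\tau\Big)\sum_jy^{2j}w_j^2. \tag{17}$$

First take $y=e^{-1/(m+r)}$, so that $y^{2j}\ge e^{-2}$ for $j<r$. By Jensen's inequality and (16),
$$\exp(P_y*\log\tau)\ge(P_y*\tau^{-1/4})^{-4}\gtrsim(1+r/m)^{-4}.$$
This gives the bound for $r>m/R$.

For $r\le m/R$ take $y=e^{-\sqrt R/m}$, so that $y^{2j}\ge e^{-2/\sqrt R}$ for $j<r$. By (9) and $\log(1+u)\le4u^{1/4}$,
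$$\log\tau\ge\log\tau_*-CR^{-1/8}\tau^{-1/4}\quad\text{a.e.}$$
Subharmonicity of $\log|1-z^mN(z)|$ gives $P_y*\log\tau_*\ge2\log(1-\sqrt2\,e^{-\sqrt R})$. With (16) we get $P_y*\log\tau\ge-o(1)$, and (17) gives the claim.

Finally, $\mathcal T(w)$ is unchanged when $w$ is reversed. $\square$

**Theorem 3.7 (Exact noise threshold).** There is an absolute constant $R_0$ such that, under (2), the bandwidth $k$ is admissible if and only if $\eta\ge\lambda_k$. Moreover, with $R=(k+1)h$ and $a=(k+1)h^2$,
$$\lambda_k=\frac{2e^{-R^2/2}}{\sqrt{1-2e^{-a}\cos a+e^{-2a}}}\Big(1+O\Big(\frac{\log R}{R^2}\Big)\Big). \tag{18}$$

*Proof.* Necessity is Remark 2.2, and (18) is Lemma 3.3. For sufficiency, fix a design and take $\phi$, $\tau$ and $e_r$ from Lemma 3.5. By (3),
$$L_k(K)+\lambda_kI\succeq\alpha M,\qquad M=[\phi]+(\lambda_kI-E)/\alpha .$$
We show that $M\succ0$.

Let $T_r$ be the Fourier coefficients of $\tau$. Then $T_0=M_{ii}$, and $T_r=\phi(r)-\mathbf 1_{r\ge m}\,g(r)/\alpha$ for $r\ge1$. The sequence $u_i=x_i-i$ is nondecreasing. For $i<j$, (8) gives
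$$\big|M_{ij}-T_{j-i}\,e^{-a(u_j-u_i)}\big|\le e_{j-i}\big(1-e^{-a(u_j-u_i)}\big). \tag{19}$$

Cut between $i$ and $i+1$ with probability $1-e^{-a(u_{i+1}-u_i)}$, independently for each $i$. This partitions $\{1,\dots,n\}$ into intervals $\mathcal B$. Two indices $i<j$ share a block, written $i\sim j$, with probability $e^{-a(u_j-u_i)}$.

Fix $v\ne0$ and let $Y=\sum_{\mathcal B}\mathcal T(v|_{\mathcal B})$. Then $Y>0$, because $\tau>0$ a.e. Its expectation is $\sum_{i,j}T_{j-i}e^{-a|u_j-u_i|}v_iv_j$. By (19) and $2|v_iv_j|\le v_i^2+v_j^2$,
$$v^\top Mv\ge\mathbb E\Big[Y-\sum_{r\ge1}e_r\sum_{i\le n-r,\ i\not\sim i+r}(v_i^2+v_{i+r}^2)\Big].$$
If $i\not\sim i+r$, then $i$ is among the last $r$ indices of its block, and $i+r$ is among the first $r$ of its own. By Lemma 3.6, the inner sum is at most $2\Gamma_rY$. Using (10),
$$v^\top Mv\ge\Big(1-2\sum_re_r\Gamma_r\Big)\mathbb EY\ge(0.02-o(1))\,\mathbb EY .$$
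The term $o(1)$ depends on neither $v$ nor the design. The right-hand side is therefore positive once $R_0$ is large enough. $\square$

**Corollary 3.8 (Optimal bandwidth).** Let $k_*$ be the least integer such that every $k\ge k_*$ is admissible.

(i) Fix $\eta>0$ and put $\Lambda=\log\frac1{\eta h}$. For all sufficiently small $h$,
$$k_*=1+\max\{k:\lambda_k>\eta\}.$$
As $h\to0$, $k_*=h^{-1}\sqrt{2\Lambda-\log\Lambda+o(1)}$.

(ii) For $\eta=0$, $k_*=\pi/h^2-O(\log(1/h))$ as $h\to0$.

*Proof.* (i) Write $R^2=2\Lambda-\log\Lambda+y$. For $|y|\le1$ and small $h$, condition (2) holds and $a\to0$. So (18) gives $\lambda_k\sim\sqrt2\,\gamma/a\sim\eta e^{-y/2}$, uniformly in $y$. In this range, consecutive bandwidths change $y$ by $o(1)$.

The bound in Thm. 3.2(a) decreases with $R$. At $y=1$ it is asymptotic to $\sqrt{2/e}\,\eta<\eta$. All $k$ with $y\ge1$ are thus admissible, and satisfy $\lambda_k\le\eta$ by Remark 2.2. Both claims now follow from Thm. 3.7.

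(ii) Every $k$ in the range (2) has $\lambda_k>0$. Every $k$ with $k+1\ge\pi/h^2$ is admissible by Thm. 3.2(b). $\square$

In the setting of (i), the choice (1) is asymptotic to $2\sqrt\Lambda/h\sim\sqrt2\,k_*$.

### 3.3 The threshold for valid prediction

For distinct test inputs with Gram matrix $K_{**}$ and cross-covariance $K_{*f}$, the predictive covariance of [1] is
$$\tilde\Sigma=K_{**}-K_{*f}\,(L_k(K)+\eta I)^{-1}K_{f*}.$$
The sufficiency part of the next result is the norm argument of [1, Thm. 3.5] and [2]. The converse shows that for prediction, unlike training, that argument cannot be improved.

**Theorem 3.9 (Exact threshold for prediction).** Let $k\ge1$ and $h>0$. The matrices $L_k(K)+\eta I$ and $\tilde\Sigma$ are positive definite for all designs and all finite test sets if and only if $\eta\ge\nu_k$.

*Proof.* By Schur complements, the property is equivalent to positive definiteness of the joint covariance of observations and test values. Its quadratic form at $(v,w)$ is the SE Gram form of all the inputs, plus $\eta\|v\|^2-v^\top Ev$.

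The row sums of $E$ are strictly below $\nu_k$. So if $\eta\ge\nu_k$, the form is positive for $v\ne0$. For $v=0$ and $w\ne0$ it equals $w^\top K_{**}w>0$.

Conversely, let both the training and the test inputs be $1,\dots,n$, and take $v=-w=(1,\dots,1)$. The Gram form vanishes, and $v^\top Ev/\|v\|^2\to\nu_k$. If $\eta<\nu_k$, the form is negative for large $n$. $\square$

Under (2), every noise level in $[\lambda_k,\nu_k)$ therefore gives a valid likelihood on all designs, but an indefinite predictive covariance on some. By (7) and (18), $\nu_k/\lambda_k\to\sqrt2$ as $R\to\infty$ and $a\to0$.

## 4. Numerical illustration

The table evaluates our explicit formulas, with $R=(k+1)h$, on the three parameter sets of [1, Table 1]. It does not rely on $R_0$. The last column exhibits an inadmissible bandwidth through Remark 2.2.

| Case | $h$ | $\eta$ | $k$ from (1) | $k$ from Thm. 3.2(c) | least $k$ with $\nu_k\le\eta$ | failure on the grid |
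|---|---|---|---|---|---|---|
| (a) | $1/5$ | $0.02$ | 19 | 15 | 16 | $p_{14}(\pi/4)<-0.024$ |
| (b) | $2/15$ | $0.01$ | 31 | 25 | 26 | $p_{24}(0.73)<-0.011$ |
| (c) | $1/10$ | $0.0625$ | 38 | 30 | 30 | $p_{28}(0.41)<-0.063$ |

Thm. 3.2(c) thus gives exactly $k_*$ in cases (a) and (b), and is within one of it in case (c). In (a) and (b), the optimal bandwidth cannot be certified by the criterion $\|E\|<\eta$.

## 5. Conclusions

In the range (2), a banded SE covariance is positive definite on all separated designs exactly when it is so on all equispaced grids with the minimal spacing. This replaces the sufficient condition of [1] by the threshold $\lambda_k$, determines the optimal bandwidth under dense sampling, and separates valid training from valid prediction.

We have not proved that the grid is extremal when $k+1<R_0/h$, or in the window of length $\log(1/h)+4$ just below $\pi/h^2$. There, Remark 2.2 and Thm. 3.2 bound the threshold from both sides, and its exact value remains open.
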